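# The Exponential Cost of Ratio 2 for Group Fair k-Center, with and without Predicted Labels

Claude

*Autonomous unpublished manuscript*

Sampling one point from each predicted cluster gives a 2-approximation for group fair $k$-center with probability $(1-\gamma)^k$, where $\gamma$ is the label error rate [1]. We show that probability $e^{-k}$ is attainable with no predictions at all. We also show that, under SETH, the base $1-\gamma$ is optimal for two protected attributes and all sufficiently small $\gamma$, even if any ratio below 3 is accepted.

## ■ A Related Work

Ergun *et al.* [2] and Nguyen *et al.* [3] showed that noisy cluster labels give near-optimal $k$-means and $k$-median solutions in polynomial time. Fan and Shin [4] proved a lower bound on the number of predictor queries in general metrics. The work [1] brought this model to the group fair $k$-center (GF$k$C) problem. It left open whether its exponentially small success probability is necessary.

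Fair clustering goes back to Chierichetti *et al.* [5]. Bercea *et al.* [6] gave an essentially fair 3-approximation for GF$k$C with disjoint groups. When a point can belong to $\Delta$ groups, Bera *et al.* [7] obtained ratio 4 and Harb and Lam [8] obtained ratio 3, both with additive violation $4\Delta+3$. The factor-3 hardness results of [6] and [9] concern other problems: assignment to fixed centers, and quotas on the centers.

The closest algorithmic result is due to Goyal and Jaiswal [10]. For constrained $k$-center problems they compute $k^{O(k)}n$ center sets, one of which has ratio 2. They also show that no smaller ratio is possible in FPT time unless FPT = W[2]. Faster algorithms are known in fixed Euclidean dimension [11]. For general metrics, $k^{O(k)}$ is the best bound we know of.

We borrow several ideas. Both [1] and [10] obtain ratio 2 by finding a point near each optimal center. The estimate $k!/k^k\ge e^{-k}$ is familiar from color-coding [12]. Our reduction splits variables into blocks as in [13] and hashes modulo primes as in [14]. Its slots are a symmetric variant of Feige's partition systems [15], and its short lists of values are in the spirit of [16].

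## ■ B Definitions and Main Results

An instance consists of a metric space $(C,d)$ with $n$ points, an integer $k$, and groups $C_h\subseteq C$ with bounds $\beta_h\le\alpha_h$. Each point lies in at most $\Delta$ groups. The model of [1] has $\Delta=1$, and two protected attributes give $\Delta=2$. A solution is a set $S\subseteq C$ of at most $k$ centers and a map $\phi:C\to S$. Its cost is $\max_v d(v,\phi(v))$. In the version with *extra sites*, the metric has further locations that may be centers but need not be served.

**Definition 1.** A solution has *violation* $\lambda$ if every cluster $O$ and group $h$ satisfy
$$\beta_h|O|-\lambda\le|O\cap C_h|\le\alpha_h|O|+\lambda .$$
It is *fair* if $\lambda=0$. The optimal cost of a fair solution is $\tau_f$.

**Definition 2.** A partition $(P_1,\dots,P_k)$ of $C$ is an auxiliary clustering with *label error rate* $\gamma$ if some optimal fair clustering $(P_1^*,\dots,P_k^*)$ has $|P_i\cap P_i^*|\ge(1-\gamma)\max(|P_i|,|P_i^*|)$ for all $i$.

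**Theorem 1.** Without predictions, a solution of cost at most $2\tau_f$ and violation $4\Delta+3$ can be found with probability at least $2/3$ in time $e^kn^{O(1)}$. For disjoint groups, the solution can be made essentially fair in the sense of [6]. With label error rate $\gamma$, the time becomes $\min\{e,1/(1-\gamma)\}^k\,n^{O(1)}$.

Say that an algorithm *beats 3* if, for some constant $\lambda$, it finds with probability at least $2/3$ a solution of violation $\lambda$ and cost less than $3\tau_f$ whenever $\tau_f>0$. We use two hypotheses, both for bounded-error randomized algorithms on formulas with $N$ variables. ETH says that 3-SAT needs time $2^{\Omega(N)}$. SETH says that for every $\varepsilon>0$, some $\kappa$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$.

**Theorem 2.** There is an absolute constant $\gamma_0>0$ such that the following holds under SETH for every $\varepsilon\in(0,1)$.

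(a) For every fixed $\gamma\in(0,\gamma_0]$, no algorithm that is given an auxiliary clustering with label error rate $\gamma$ beats 3 in time $(1-\gamma)^{-(1-\varepsilon)k}n^{O(1)}$.

(b) With extra sites, the same holds for every fixed $\gamma\in(0,1)$.

Both statements hold already for $\Delta=2$ and $\alpha_h=\beta_h=|C_h|/n$.

The sampling of [1] matches both bounds. By repetition, no polynomial-time algorithm can raise its success probability to $(1-\gamma)^{(1-\varepsilon)k}$.

Predictions with a larger error rate cannot make the problem easier. Hence Theorems 1 and 2(a) determine the cost of beating 3 as $2^{\Theta(\gamma k)}n^{O(1)}$ for every fixed $\gamma$, and as $2^{\Theta(k)}n^{O(1)}$ without predictions. Letting $\gamma\to1$ in (b) shows that Theorem 1 needs the centers to be input points.

For disjoint groups, we prove that a nearly exponential dependence remains necessary.

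**Theorem 3.** Assume ETH and fix $\gamma,\varepsilon\in(0,1)$. For $\Delta=1$, no algorithm that is given an auxiliary clustering with label error rate $\gamma$ beats 3 in time $2^{k^{1-\varepsilon}}n^{O(1)}$.

The constant $\gamma_0$ comes from the PCP theorem and is very small. We do not determine the exact base for disjoint groups, or for $\gamma>\gamma_0$ without extra sites.

## ■ C Details of Theorem 1

Every optimal center is itself a point that must be served. A fractional solution of ordinary $k$-center therefore has one unit of mass near each optimal *fair* center, and it can replace the predictor.

**Algorithm 1** LP-SAMPLING

**Input:** $(C,d,k)$ and a radius $\tau$
**Output:** A set $S$ of at most $k$ points

1. Find $y\ge0$ with $\sum_uy_u=k$ and $\sum_{u:\,d(u,v)\le\tau}y_u\ge1$ for all $v\in C$, and fail if none exists;
2. Draw $k$ independent points from the distribution $y/k$;
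3. **return** the set $S$ of drawn points.

The balls around the optimal centers may overlap. The next lemma shows that this does no harm.

**Lemma 1.** Consider at most $k$ sets, each of probability at least $1/k$. Then $k$ independent samples hit all of them with probability at least $k!/k^k\ge e^{-k}$.

*Proof.* Let $g(j,r)$ be the probability that $r$ uniform throws into $k$ bins hit each of the bins $1,\dots,j$. We show by induction on $r$ that $r$ samples hit any $j$ of the sets with probability at least $g(j,r)$. This is clear if $r=0$ or $j=0$.

Put $\delta_i=g(i-1,r-1)-g(i,r-1)$. By symmetry, this is the probability that $r-1$ throws hit bins $1,\dots,i-1$ and miss bin $k$. So $\delta_i$ is nonnegative and nonincreasing in $i$.

Let $Y$ count those of the $j$ sets that contain the first sample. Then $\mathbb EY\ge j/k$. By induction, the success probability is at least
$$\mathbb E\,g(j-Y,r-1)\ge g(j,r-1)+\delta_j\,\mathbb EY\ge g(j,r-1)+\tfrac jk\delta_j=g(j,r).$$
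Finally, $g(j,k)\ge g(k,k)=k!/k^k$. □

*Proof of Theorem 1.* Let $S^*$ be the centers of an optimal fair solution. For $\tau=\tau_f$ the LP is feasible, and each ball of radius $\tau_f$ around $S^*$ has probability at least $1/k$. By Lemma 1, $S$ meets all these balls with probability at least $e^{-k}$.

In that event, send each optimal cluster to a point of $S$ in its ball. A union of fair clusters is fair, so this is a fair assignment of cost at most $2\tau_f$.

Whenever a fair assignment of cost $R$ to given centers exists, an assignment of cost at most $R$ and violation $4\Delta+3$ can be found in polynomial time [7]. For disjoint groups, an essentially fair one can be found [6]. We try every pairwise distance as $\tau$, repeat $\lceil2e^k\rceil$ times, and keep the cheapest result.

With predictions, a uniform point of $P_i$ lies in $P_i^*$ with probability at least $1-\gamma$, as observed in [1]. One sample from each $P_i$ then meets all the balls with probability at least $(1-\gamma)^k$. This argument also applies with extra sites. □

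The sampling does not use the fairness constraints. Repeat it $\lceil(k+3)e^k\ln n\rceil$ times per radius and take a union bound over the at most $n^{k+2}$ pairs $(\tau,S^*)$. With probability at least $1-1/n$, the resulting list contains a 2-approximate center set for every partition of $C$ into $k$ clusters. Thus a list of size $e^kn^{O(1)}$ can replace the $k$-center list of [10].

## ■ D Details of Theorem 2: The Random Graph

Let $\Phi$ be a $\kappa$-CNF formula on $N$ variables. By sparsification [17], we may assume it has $O(N)$ clauses. We build a graph in which each center can recover only about $\log_2(1/(1-\gamma))$ bits of a satisfying assignment. Section E turns this graph into a clustering instance. Throughout, $N$ is sufficiently large.

We use the quasi-linear PCP theorem [18], combined with the bounded-occurrence reduction of [19], in the following form. There are absolute constants $\eta_0\in(0,1)$ and $B_0$ such that $\Phi$ can be transformed in polynomial time into a 3-CNF formula $\Psi$ with these properties:

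- $\Psi$ has $N\operatorname{polylog}N$ clauses, and each variable occurs in at most $B_0$ of them.
- If $\Phi$ is satisfiable, then so is $\Psi$.
- Otherwise, every assignment falsifies at least an $\eta_0$ fraction of the clauses of $\Psi$.

**Lemma 2.** There is an absolute constant $\eta\in(0,1)$ with the following property. Given $K=\Theta(N)$, in time $2^{o(N)}$ we can either refute $\Phi$ or construct:

- a loopless multigraph $([K],E)$ with degrees at most $D=\operatorname{polylog}N$, whose vertices we call *provers*;
- for each prover, a nonempty set of at most $2^D$ *labels*, where a label $a$ assigns a bit $a(e)$ to each incident edge $e$.

If $\Phi$ is satisfiable, some choice of labels agrees on every edge. Otherwise, every choice disagrees on at least $\eta DK$ edges.

*Proof.* Take disjoint copies of $\Psi$ until there are $m\ge K$ clauses, and deal the clauses evenly to the provers. A label is an assignment to a prover's variables that satisfies its clauses. If some prover has no label, $\Phi$ is unsatisfiable.

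Join two provers by one edge for each variable they share, and let $a(e)$ be the value of that variable. The degrees are at most $D=3B_0\lceil m/K\rceil\le6B_0m/K$. A satisfying assignment gives labels that agree everywhere.

Given any labels, set each variable as its first prover does. Every falsified clause contains a variable on which two provers disagree. If $\Phi$ is unsatisfiable, at least $\eta_0m/B_0$ edges therefore disagree. Take $\eta=\eta_0/(6B_0^2)$. □

**Parameters.** Put $\delta=\eta/640$. Fix a rational $\theta\in[1-\gamma,1)$, an integer $q\ge1$ with $\theta q$ integral, a number $\xi\in(0,\delta]$, and an integer $t\ge2\kappa$. After padding, split the variables of $\Phi$ into $t$ *blocks* of $b=N/t$ variables. A *value* of a block is an assignment $x\in\{0,1\}^b$, also read as an integer. Set
$$K=\left\lceil\frac{b+1}{(1-5\xi)\log_2(1/\theta)}\right\rceil,\qquad s=\xi K,\qquad \ell=\lceil2t/\xi\rceil,\qquad k=tK+3 .$$

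Each block has its own copy of the provers of Lemma 2. An *option* of the block is a triple $(j,a,x)$ consisting of a prover $j$, a label $a$ of $j$, and a value $x$.

**Definition 3.** Suppose that some options are *available*. A value $x$ of a block is *alive* if the following holds for every $E'\subseteq E$ with $|E'|\le\ell$. There is $\sigma\in\{0,1\}^{E'}$ such that every prover $j$ has an available option $(j,a,x)$ whose label agrees with $\sigma$ on the edges of $E'$ at $j$.

This condition is a monotone formula of size $2^{o(N)}$ in the availability of the options. Define
$$\Lambda=\bigwedge_{\text{prime }p\le N^8}\ \bigvee_{r\in\mathbb Z_p^t}\ \bigwedge_{T\subseteq[t],\,|T|=\kappa}\ \bigvee_{(x_B)_{B\in T}}\ \bigwedge_{B\in T}[x_B\text{ is alive in block }B].$$
The last disjunction ranges over the tuples that have $x_B\equiv r_B\pmod p$ for all $B\in T$ and satisfy every clause of $\Phi$ contained in the blocks of $T$. The size of $\Lambda$ is at most $2^{\kappa b+o(N)}$.

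**The graph of a block.** The vertices are the options, a set $W_j$ of $q$ *cores* for each prover $j$, and two *ports* for each occurrence of an option in $\Lambda$. There are fewer than $2^N$ of them. A port is adjacent to its option and has the same value. The other edges are as follows, with all random choices independent.

1. For each $(j,x)$, choose a uniform subset $W_{j,x}\subseteq W_j$ of size $\theta q$. Join all options $(j,a,x)$ to these cores and to each other.

2. For each ordered pair $(x,x')$ of distinct values, choose a uniform permutation $\pi_{x,x'}$ of $[K]$ and a random matching $M_{x,x'}\subseteq E$. To choose the matching, make $\lfloor K/4\rfloor$ draws. A draw yields each edge with probability $1/(DK)$ and is otherwise blank. Keep the drawn edges that share no endpoint with another draw.

3. For a matching $M$, put $M(j,a)=j'$ if $M$ contains an edge $e=jj'$ with $a(e)=1$, and put $M(j,a)=j$ otherwise. The *slot* of $(j,a,x)$ toward $x'$ is $\pi_{x,x'}(M_{x,x'}(j,a))$. Join two options of distinct values if each has the same slot toward the value of the other.

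A draw meets a given prover with probability at most $1/K$. Therefore
$$\Pr[j\text{ is unmatched}]\ge\frac34,\qquad \Pr[e\in M_{x,x'}]\ge\frac{\lfloor K/4\rfloor}{2DK}\ge\frac1{10D}.\tag{1}$$

We call chosen vertices *probes*. An option is available if it is a probe or is adjacent to one.

Fix a value $x$. A probe that is a core of $W_j$, an option $(j,a,x)$, or a port of such an option *touches* the prover $j$. A port of another value touches nobody.

Now consider a probe that is an option of value $x'\ne x$. It *points at* the index $i$ such that $\pi_{x,x'}(i)$ is its slot toward $x$. Its neighbors of value $x$ are exactly the options with $M_{x,x'}(j,a)=i$. It touches $i$ and the partner of $i$ in $M_{x,x'}$, if there is one.

In every case, a probe makes options of value $x$ available only at provers that it touches.

**Lemma 3.** A block with fewer than $(1-1/\ell)K$ probes has no alive value.

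*Proof.* Fix $x$. Form a multigraph on $[K]$ with a loop for each probe touching one prover, and with the corresponding matching edge for each probe touching two. More than $K/\ell$ components are trees, so some tree component has fewer than $\ell$ vertices.

Let $E'$ be its edge set and fix any $\sigma\in\{0,1\}^{E'}$. Each probe of this component supplies options agreeing with $\sigma$ to only one prover. The tree has fewer edges than vertices, so some prover has no such option. □

The next lemma is the main estimate. Placing one probe on a core of each prover keeps a value alive with probability $\theta^K$, and no other placement does substantially better.

**Lemma 4.** There is an absolute constant $\gamma_0>0$ such that the following holds if $\theta\ge1-\gamma_0$ and $\Phi$ is unsatisfiable. Let $U$ be a fixed set of at most $K+s$ probes in a block, and let $x$ be the value of no option or port in $U$. Then
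$$\Pr[x\text{ is alive}]\le\theta^{K-5s}.$$

*Proof.* Let $Z$ be the set of provers with no core in $U$, and let $\zeta=|Z|$. For each other prover, designate one of its cores in $U$. At most $\zeta+s$ probes are not designated.

Let $\mathcal E$ be the event that $x$ would be alive if every $W_{j,x}$ were all of $W_j$. It depends only on the matchings and permutations, so condition on these. At least $K-\zeta-2(\zeta+s)$ provers are touched only by their designated core. For $x$ to be alive, each such core must lie in $W_{j,x}$. Hence
$$\Pr[x\text{ is alive}]\le\theta^{K-3\zeta-2s}\,\Pr[\mathcal E].\tag{2}$$

This proves the lemma if $\zeta<s$. For $\zeta\ge s$, we show that $\Pr[\mathcal E]\le e^{-c\zeta}$ for an absolute constant $c>0$. The lemma then follows from (2) with $\gamma_0=1-e^{-c/3}$.

Partition the options in $U$ into *families* by their value. There are at most $2\zeta$ such options.

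*Case 1: every family has at most $(1-\delta)K$ members.* Condition on everything except the permutations $\pi_{x,x'}$. The family of value $x'$ then points at a uniform subset of $[K]$ of a fixed size $m_{x'}$, independently of the other families.

Put $w_{x'}=m_{x'}/(K-1)$. Then $w_{x'}\le1-\delta/2$ and $\sum w_{x'}\le2$. By concavity of the logarithm, $1-w\ge(\delta/2)^{2w}$ on $[0,1-\delta/2]$. A prover in $Z$ is untouched if each subset avoids at most two specified indices. This has probability at least
$$\prod_{x'}(1-w_{x'})^2\ge(\delta/2)^8=:c_1 .$$

Let $Y$ count the untouched provers in $Z$, so $\mathbb EY\ge c_1\zeta$. Reveal the at most $2\zeta$ elements of the subsets one at a time. Two outcomes of a step can be coupled by a transposition so that the final subsets differ by at most one exchange. An exchange changes $Y$ by at most 2. Azuma's inequality gives
$$\Pr[\mathcal E]\le\Pr[Y=0]\le e^{-c_1^2\zeta/16}.$$

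*Case 2: the family of some value $x'$ has more than $(1-\delta)K$ members.* Let $Q$ be the set of provers with no option in this family, and $Q'$ the set with at least two. Then $|Q'|\le|Q|+s$.

Call an index $i$ *vacant* if no member $(j,a,x')$ has $M_{x',x}(j,a)=i$. Let $Y$ count the vacant indices. We claim that $\mathbb EY\ge\eta K/40$.

If $|Q|\ge\eta K/4$, this follows from (1), since every unmatched element of $Q$ is vacant. Otherwise $|Q\cup Q'|\le3\eta K/4$. Extend the unique labels outside $Q\cup Q'$ to all provers. By Lemma 2, at least $\eta DK/4$ disagreeing edges avoid $Q\cup Q'$. If such an edge is in the matching, its two options map to the same endpoint and leave the other vacant. The claim again follows from (1).

Changing one draw changes at most six edges of the matching, and hence changes $Y$ by at most 12. By McDiarmid's inequality, $Y\ge\eta K/80$ except with probability $e^{-c_2K}\le e^{-c_2\zeta}$, where $c_2>0$ is absolute.

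Suppose $Y\ge\eta K/80=8\delta K$. Then there are at least $8\delta K$ indices at which the family does not point. Fewer than $2\delta K$ probes lie outside the family. The provers they touch, together with their partners in $M_{x,x'}$, number fewer than $8\delta K$. So there is an index $i$ at which the family does not point, such that no other probe touches $i$ or its partner.

If $i$ is unmatched in $M_{x,x'}$, it has no available option of value $x$. If $i$ is matched by $e=ii'$, take $E'=\{e\}$. Prover $i$ fails for $\sigma(e)=0$, and prover $i'$ fails for $\sigma(e)=1$. In either case $\mathcal E$ does not occur. □

**Extra sites.** For Theorem 2(b), take $E=\emptyset$, give each prover a single label, and omit all edges between options. Options of values other than $x$ then touch nobody, and Lemma 3 still holds. Lemma 4 now holds for every $\theta$: each prover needs a core in $U$, so at least $K-s$ provers have exactly one.

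**Lemma 5.**

(i) If $\Phi$ is satisfiable, there is a set of *true* options, one per prover of each block, whose availability satisfies $\Lambda$. In the graph for Theorem 2(a), every option is true or adjacent to a true option.

(ii) If $\Phi$ is unsatisfiable, then with probability $1-o(1)$ no set of at most $k$ probes makes $\Lambda$ true.

*Proof.* (i) Take agreeing labels $a_j$ and a satisfying assignment $(x_B)$. Declare the options $(j,a_j,x_B)$ true. They satisfy $\Lambda$ with $r_B=x_B\bmod p$.

Since the labels agree, $j\mapsto M(j,a_j)$ is a permutation for every matching $M$. The true options of a block thus occupy all slots toward every other value, so they are adjacent to all options of other values. Step 1 of the construction covers the remaining options of value $x_B$.

(ii) Fix a block and a set $U$ of at most $K+s$ probes. For values $x$ not occurring in $U$, the events that $x$ is alive are independent. Indeed, each depends only on the sets $W_{j,x}$ and on the choices for $(x,x')$ and $(x',x)$ with $x'$ occurring in $U$.

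By Lemma 4, each event has probability at most $2^{-b-1}$. So $N^3$ of them occur with probability at most $(2^b\cdot2^{-b-1})^{N^3}=2^{-N^3}$. There are at most $2^{2KN}=2^{O(N^2)}$ sets $U$. With probability $1-o(1)$, therefore, any $K+s$ probes in any block leave at most $2N^3$ values alive.

Suppose that this holds and that at most $k$ probes make $\Lambda$ true. Every block has an alive value, so by Lemma 3 it has at least $(1-1/\ell)K$ probes. Each block then has at most $K+tK/\ell+3\le K+s$ probes, and at most $2N^3$ alive values.

At most $t(2N^3)^2b=4N^7$ primes divide a nonzero difference of alive values from one block. Some prime $p\le N^8$ divides none of these differences. For this $p$, the vector $r$ supplied by $\Lambda$ determines a unique alive value in each block. Every clause lies within some $\kappa$ blocks, so these values satisfy $\Phi$, a contradiction. □

## ■ E Details of Theorem 2: The Clustering Instance

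We now make the fairness constraints evaluate $\Lambda$. Convert $\Lambda$ into a directed network with node set $V$ and terminals $v_{\rm in},v_{\rm out}$. Each occurrence of an option becomes an arc labeled by that option. A conjunction becomes a series composition and a disjunction a parallel composition. An empty disjunction is a pair of terminals with no arc. Then $\Lambda$ is true exactly when the arcs with available labels contain a path from $v_{\rm in}$ to $v_{\rm out}$.

**Groups.** Let $\nu=|V|$. Every point has a type $(v,w)\in V^2$, which gives its two attributes. There is a group for each value of each attribute, and all bounds $\alpha_h,\beta_h$ equal $1/\nu$.

A *unit* consists of one point of type $(v,v)$ for each $v\in V$. The *bundle* $\langle v,w\rangle$ is a unit whose point $(v,v)$ is changed to $(v,w)$. Its *drift* is $\mathbf 1_w-\mathbf 1_v$. A union of units and bundles is fair exactly when the drifts sum to zero.

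**Graph.** Take the graphs of all blocks, and add *hubs* $z_0,z_1,z_2$ and vertices $z_1',z_2'$. Join $z_0$ to all cores. Write $f^1,f^2$ for the two ports of an arc $f$. For $i=1,2$, join $z_i$ to $z_i'$ and to all ports $f^i$.

**Points.** Place points on the vertices as follows.

- Each option holds one unit. For Theorem 2(b), options are instead extra sites and hold no points.
- For each arc $f=(v,w)$, put $\langle v,w\rangle$ on each of $f^1$ and $z_2'$, and put $\langle w,v\rangle$ on each of $f^2$ and $z_1'$.
- Put $\langle v_{\rm in},v_{\rm out}\rangle$ on $z_1'$ and $\langle v_{\rm out},v_{\rm in}\rangle$ on $z_2'$.
- Let $n_0$ be the number of points so far. Put $n_0$ units on each core.
- Let $n_1$ be the number of points so far. Put $qn_1$ units on each hub.

Finally, replace every point by $\mu=\lfloor2\nu k\lambda\rfloor+1$ copies. The distance between distinct points or sites is the graph distance of their vertices, clipped to $[1,3]$. This is a metric. All drifts cancel, so $|C_h|/n=1/\nu$ for every group.

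**Predictions.** For each prover of each block, the points on $W_j$ form an auxiliary cluster. The points on $z_1$ and those on $z_2$ form two more. All remaining points form the last one.

**Lemma 6.** If $\Phi$ is satisfiable, then $\tau_f=1$ and the auxiliary clustering has label error rate $\gamma$.

*Proof.* Open centers on the true options and the three hubs. Fix a path from $v_{\rm in}$ to $v_{\rm out}$ labeled by true options.

Each true option receives its own vertex, its adjacent cores, and both ports of every path arc that it labels. The points on any other option go to an adjacent true option. Each hub receives its own vertex and its remaining neighbors. The cost is 1, which is optimal.

The two ports of an arc have opposite drifts, so the option clusters are fair. The cluster of $z_0$ consists of units. The vertex $z_1'$ and all ports $f^1$ have total drift $\mu(\mathbf 1_{v_{\rm out}}-\mathbf 1_{v_{\rm in}})$. The drifts of the ports $f^1$ on the path telescope to the same vector, so the cluster of $z_1$ is fair. The same argument applies to $z_2$.

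The cluster of a true option contains a $\theta$ fraction of its auxiliary cluster. It omits at least one core and adds at most $\mu n_0$ points, so it is no larger than the auxiliary cluster. For a hub, both clusters consist of the hub's points and at most $\mu n_1$ others. Their overlap is at least a fraction $q/(q+1)\ge\theta$ of each. Since $\theta\ge1-\gamma$, the claim follows. □

**Lemma 7.** Consider a solution of cost less than 3 and violation $\lambda$. Take as probes the block vertices that carry its centers. Then $\Lambda$ is true.

*Proof.* Suppose not. Let $R$ be the set of nodes reachable from $v_{\rm in}$ by arcs with available labels, so $v_{\rm out}\notin R$. Give a point of type $(v,w)$ the weight $[v\in R]-[w\in R]$. In any cluster, the two groups of a node differ in size by at most $2\lambda$. So every cluster has weight at most $2\nu\lambda$.

Write $\Gamma(\cdot)$ for closed neighborhoods. Let $O$ be the union of the clusters with centers in $\Gamma(z_1)$. Only ports, $z_1'$ and $z_2'$ carry points of nonzero weight. The cost is at most 2, and the vertices within distance 2 of $z_i'$ are those of $\Gamma(z_i)$. Since $\Gamma(z_1)$ and $\Gamma(z_2)$ are disjoint, $O$ contains all points of $z_1'$ and none of $z_2'$.

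Let $f=(v,w)$ be an arc with label $u$. The vertices within distance 2 of $f^i$ are those of $\Gamma(u)\cup\Gamma(z_i)$.

- If $u$ is unavailable, no center lies in $\Gamma(u)$. Then $O$ contains all points of $f^1$ and none of $f^2$.
- If $u$ is available, $f$ does not leave $R$. Then the points of $f^1$ have weight at most 0, and those of $f^2$ have weight at least 0.

The weight of $O$ is therefore at least the total weight of $z_1'$ and all ports $f^1$. This total is $\mu>2\nu k\lambda$. But $O$ is a union of at most $k$ clusters, a contradiction. □

*Proof of Theorem 2.* Suppose an algorithm beats 3 in time $(1-\gamma)^{-(1-\varepsilon)k}n^{c_0}$. Choose $\theta$ close to $1-\gamma$ and $\xi$ small, so that
$$(1-\varepsilon)\log\frac1{1-\gamma}\le\Big(1-\frac\varepsilon2\Big)(1-5\xi)\log\frac1\theta .$$

Given $\Phi$, build the instance and run the algorithm up to its time bound. Accept if it returns a solution of cost less than 3 and violation $\lambda$. By Lemma 6, a satisfiable formula is accepted with probability at least $2/3$. By Lemmas 5 and 7, an unsatisfiable formula is accepted with probability $o(1)$.

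The instance has size $2^{O(\kappa N/t)+o(N)}$ and is built within the same bound. By the choice of $K$,
$$(1-\gamma)^{-(1-\varepsilon)k}=O\big(2^{(1-\varepsilon/2)N}\big).$$
Choose $t$ large in terms of $\kappa$, $c_0$ and $\varepsilon$. The total time is then $O(2^{(1-\varepsilon/3)N})$ for every $\kappa$, contradicting SETH. □

## ■ F Details of Theorem 3

With disjoint groups, we replace the network by constraints of constant size. Let $\Phi$ be a 3-CNF formula with $O(N)$ clauses, and let $\Psi$ be as in Section D.

We also use the theorem of Moshkovitz and Raz [20]. For every constant $\delta'>0$, it transforms $\Phi$ in polynomial time into a biregular bipartite graph with $N^{1+o(1)}$ edges, a constant-size alphabet $\Sigma$, and maps $g_e:\Sigma\to\Sigma$. A labeling $(x_v)$ satisfies the edge $e=(v,w)$ if $g_e(x_v)=x_w$. If $\Phi$ is satisfiable, all edges can be satisfied. Otherwise, at most a $\delta'$ fraction can. In this section, $V$ denotes the left side.

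**Parameters.** Put $\eta'=\eta_0/(9B_0)$, $C_1=\lceil4/\eta'\rceil+3$ and $\rho=C_1+2$. Fix a rational $\theta\in[1-\gamma,1)$ and an integer $q$ such that $\theta q$ is integral and $(1-\theta)q\ge20C_1$. Set
$$p=\frac{2^{-q}\eta'}{B_0+1},\qquad L=\frac{16(q+2C_1+2)}p,\qquad L'=10L+\frac{80C_1}p,\qquad \delta'=\frac1{2L'^2}.$$
This determines $\Sigma$. Fix an integer $K\ge\max(|\Sigma|,8\rho/p)$.

By taking disjoint copies of both instances, arrange that the number $m$ of variables of $\Psi$ lies between $3K|V|/\eta'$ and $4K|V|/\eta'$. Put $k=m+2K|V|+1$. Then $k\le(1+\eta')m$ and $k\le C_1K|V|\le N^{1+o(1)}$.

**Graph.** For each variable of $\Psi$, create a triangle consisting of its two literals and an *anchor*. A *test* is either a clause of $\Psi$ or a pair of complementary literals.

Each $v\in V$ is a block. For each $j\in[K]$, it has $q$ cores and an option $(v,j,x)$ for every $x\in\Sigma$. Independently, join each option to a uniform $\theta q$-subset of these cores and to the literals of a uniform test. Join a vertex $z_0$ to all cores.

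A *check* is any set of options obtained as follows. Take edges $e=(v,w)$ and $e'=(v',w)$ and a set $Y\subseteq\Sigma$. Choose $\rho$ options $(v',\cdot,x')$ for every $x'\notin Y$, and $\rho$ options $(v,\cdot,x)$ for every $x$ with $g_e(x)\in g_{e'}(Y)$. There are polynomially many checks. For a satisfying labeling, every check contains at least $\rho$ of the true options $(v,j,x_v)$.

Add $K|V|$ *bases* $z$, each with a pendant neighbor $z'$. For every base $z$, check $Q$ and option $u\in Q$, add a port adjacent to $u$ and $z$.

**Points.** There is one unconstrained group of *neutral* points. Each pair $(z,Q)$ has a group with bounds $\beta=0$ and $\alpha=1/W$, where $W$ is fixed below. Let $A$ be the largest size of a check. The group $(z,Q)$ has one point on each of its $|Q|$ ports and $A+\rho-|Q|$ points on $z'$. Put one neutral point on each literal, option and base.

Call the $n_0$ points placed so far *light*, and let $W=\theta q\cdot qn_0$. Add $qn_0$ neutral points to each core, so that each option is adjacent to $W$ core points. Add $W$ neutral points to each anchor and $AW$ to each $z'$. Give $z_0$ a number of neutral points equal to $q$ times the number of core points. Replace every point by $\mu=\lfloor k\lambda\rfloor+1$ copies, and define distances as in Section E.

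The auxiliary clusters are the points on the cores of each $(v,j)$, the points on each anchor, the neutral points on each $z'$, and the set of all remaining points.

**Lemma 8.** If $\Phi$ is satisfiable, then $\tau_f=1$ and the auxiliary clustering has label error rate $\gamma$.

*Proof.* Open the true options, the true literals, the bases and $z_0$. Each center takes its own vertex. A true option takes its adjacent cores and ports. Every other option goes to a true literal of its test, and each triangle goes to its true literal. The bases and $z_0$ take their remaining neighbors.

Before replication, an option cluster has at least $W$ points and at most one point of each constrained group. A base cluster has at least $AW$ points and at most $A$ of each constrained group. The other clusters are neutral. Thus the solution is fair and has cost 1.

Each core holds at least $n_0$ points, and $W\ge qn_0$. The overlap calculation of Lemma 6 therefore applies, with the anchors, the vertices $z'$ and $z_0$ in the role of hubs. □

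**Lemma 9.** If $\Phi$ is unsatisfiable, then with probability $1-o(1)$ no solution has cost less than 3 and violation $\lambda$.

*Proof.* As before, an option is available if its closed neighborhood contains a center. We show that every choice of $k$ centers leaves some check entirely unavailable, and that this forces a large violation.

*Missed tests.* Any $(1+\eta')m$ literals miss at least $\eta'm$ tests. Indeed, if they miss fewer than $\eta'm$ complementary pairs, then at most $2\eta'm$ variables have both literals chosen. An assignment that makes the other chosen literals true falsifies at least $\eta_0m/3$ clauses. At least $\eta_0m/3-2\eta'B_0m\ge\eta'm$ of these contain no chosen literal. The total number of tests is at most $(B_0+1)m$.

*Short lists.* Fix a choice of at most $k$ cores and literals. Consider a block $v$ with at most $10C_1K$ chosen cores. At least $K/2$ indices $j$ have at most $20C_1$ chosen cores. For such $j$, each option $(v,j,x)$ independently avoids all chosen cores and literals with probability at least $p$.

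Call $(v,x)$ *strong* if $v$ is such a block and fewer than $pK/4$ of the options $(v,\cdot,x)$ avoid the chosen vertices. By Chernoff's bound this has probability at most $e^{-pK/16}$, independently over the pairs.

There are at most $e^{(q+2C_1)K|V|}$ choices of cores and literals, and at most $e^{K|V|}$ sets of pairs $(v,x)$. By a union bound, except with probability $e^{-K|V|}$, every choice has at most $L|V|$ strong pairs.

Assume this, and fix any $k$ centers. Call a block *good* if it has at most $10L$ strong pairs and at most $10C_1K$ centers on its cores, options and ports. At least $4/5$ of the blocks are good.

In a good block $v$, list $x$ if $(v,x)$ is strong, or if at least $pK/8$ options $(v,\cdot,x)$ have a center on themselves or on a port. The list has at most $L'$ values. Every unlisted value has at least $pK/8\ge\rho$ unavailable options.

*An unavailable check.* Choose a uniform right vertex and two independent uniform edges $e,e'$ at it. Both left endpoints $v,v'$ are good with probability at least $3/5$. Suppose that for every such pair of edges, some listed values $x,x'$ satisfy $g_e(x)=g_{e'}(x')$.

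Label each good left vertex by a random listed value. Label each right vertex by choosing a random incident edge and, if its left endpoint is good, mapping an independent random listed value along it. The expected fraction of satisfied edges is at least $3/(5L'^2)>\delta'$, which is impossible.

So some pair of edges with good endpoints has no such $x,x'$. Take $Y$ to be the list of $v'$. All values used in the corresponding checks are unlisted, so some check $Q$ consists entirely of unavailable options.

*The violation.* The bases have disjoint closed neighborhoods, so some base $z$ has at most $C_1$ centers in $\Gamma(z)$. In a solution of cost at most 2, these centers receive all $\mu(A+\rho)$ points of the group $(z,Q)$.

They can reach only light points, the points on $z'$, and at most $\mu W$ core points each. Their clusters therefore have total size at most $\mu(A+1+C_1)W$. With violation $\lambda$, they can hold at most
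$$\mu(A+1+C_1)+k\lambda<\mu(A+\rho)$$
points of the group, a contradiction. □

*Proof of Theorem 3.* The instance has polynomial size and $k\le N^{1+o(1)}$. By Lemmas 8 and 9, an algorithm that beats 3 in time $2^{k^{1-\varepsilon}}n^{O(1)}$ would decide $\Phi$ in time $2^{o(N)}$. By sparsification [17], this contradicts ETH. □
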